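\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\hat}{\widehat}
\newcommand{\bw}{\bm w}
\newcommand{\bmu}{\bm\mu}
\newcommand{\ba}{\bm\alpha}
\newcommand{\bd}{\bm\delta}
\newcommand{\bt}{\bm\theta}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\bO}{\bm\Omega}
\newcommand{\bT}{\bm\Theta}
\newcommand{\bR}{\bm R}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bH}{\bm H}
\newcommand{\bP}{\bm P}
\newcommand{\bW}{\bm W}
\newcommand{\bI}{\bm I}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

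\title{\bf Cost-aware Portfolios When the Costs Are Learned from Prices: Minimax Limits in Roll's Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of high-dimensional cost-aware portfolios takes transaction costs as known, while its applications infer them from daily prices. This paper determines what is lost in between. We work in Roll's model with $n$ daily returns, Gaussian efficient returns of bounded variance, and independent trade directions. Under conditioning and signal strength assumptions, an optimal trade in $s$ assets is still estimable at the oracle rate $\sqrt{\log s/n}$ if costs are quadratic with coefficients twice the squared half-spreads. For proportional costs with a fixed upper bound, the minimax rate is $(\log s/n)^{1/4}$. We then find the minimax error for the total proportional cost of every given trade in polynomially many assets, with no restriction on return correlations. For an equally weighted trade and a fixed bound on costs it is of order $(n\log^3 s)^{-1/4}$, so diversification removes only a logarithmic factor. Consequently, for covariance matrices bounded below, bounded net Sharpe ratios of given $s$-asset portfolios can be estimated uniformly consistently if and only if $s=o(\sqrt{n\log^3 n})$. Finally, no table of spread estimates that is rate-optimal asset by asset achieves the logarithmic gain for all diversified trades.
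\end{abstract}

\noindent{\it Keywords:} High-dimensional Portfolio Optimization, Transaction Costs, Bid-ask Spread, Minimax Lower Bound.

\section{Introduction}

An investor who takes transaction costs into account has three inputs to estimate: expected returns, risks, and the costs themselves. The effect of errors in the first two has been studied at length. This paper is about the third.

With current holdings $\bw^+$, the cost-aware mean-variance trade in $p$ assets is
\begin{equation}\label{eq:problem}
\bd^*=\mathop{\arg\min}_{\one^\top(\bw^++\bd)=1}L(\bd),\qquad
L(\bd)=\bd^\top\bS\bd+2\bw^{+\top}\bS\bd-\gamma\bmu^\top\bd+\mathbf C(\bd).
\end{equation}
Here $\bmu$ and $\bS$ are the mean and covariance matrix of returns, and $\gamma>0$ is the risk tolerance. The cost is either proportional, $\mathbf C(\bd)=\sum_j\alpha_j|\delta_j|$, or quadratic, $\mathbf C(\bd)=\sum_j\beta_j\delta_j^2$. \citet{FMYY} study this problem with trades limited to $s$ assets and $p$ possibly larger than the sample size $n$. For both cost functions they obtain $\ell_\infty$ errors as small as the oracle rate $\sqrt{\log s/n}$, together with consistency of Sharpe ratios. They require $s=O(\sqrt{n/\log p})$ and, for proportional costs, $\|\ba\|_\infty=O(\sqrt{\log p/n})$.

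Those theorems treat $\ba$ and $\bm\beta$ as known. In the empirical part of the same paper, $\alpha_j$ is the spread estimate of \citet{Hasbrouck} over the formation window, and $\beta_j=2\alpha_j^2$. Hasbrouck's estimate is fitted to daily closing prices under the model of \citet{Roll}. The costs therefore come from the same kind of sample as the means and covariances. We ask how far the guarantees can be extended to this situation by any method. Our lower bounds do not contradict results for known costs.

\subsection{Main Takeaways}

All results are for Roll's model with Gaussian efficient returns of bounded variance, independent trade directions, and half-spreads in $[0,\bar\alpha]$. There are three.

First, the two cost functions behave differently. Under conditioning and signal strength assumptions, the quadratic specification $\beta_j=2\alpha_j^2$ keeps the oracle rate. Under proportional costs the minimax $\ell_\infty$ error is of order
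\[
\sqrt{\log s/n}+\min\{\bar\alpha,(\log s/n)^{1/4}\},
\]
and knowing the support does not help (Theorem~\ref{thm:weights}). In particular, the oracle rate can already be lost at $\bar\alpha\asymp\sqrt{\log p/n}$.

Second, errors in individual spreads barely cancel in a large portfolio. Theorem~\ref{thm:cost}, our main result, gives the minimax error for the cost $\sum_j\alpha_j|\delta_j|$ of every given trade whose support is at most polynomial in $n$. For fixed $\bar\alpha$ it is of order
\begin{equation}\label{eq:lorentz}
n^{-1/4}\sum_{j}\frac{|\delta|_{(j)}}{\log^{3/4}(ej)},\qquad |\delta|_{(1)}\ge|\delta|_{(2)}\ge\cdots.
\end{equation}
Spreading a trade over $s$ assets thus divides the error by $\log^{3/4}s$, where averaging would suggest $\sqrt s$. The lower bound holds with $\bmu$ and $\bS$ known. The upper bound holds with both unknown and with arbitrary correlations, including strong factors. For fixed $\bar\alpha$ and covariance matrices bounded below, it follows that $s\asymp\sqrt{n\log^3n}$ is the exact threshold for consistent estimation of bounded net Sharpe ratios (Corollary~\ref{cor:sharpe}).

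Third, the common practice of estimating one table of spreads and reusing it for all trades cannot be optimal throughout. Theorem~\ref{thm:table} gives the exact order of the trade-off between the accuracy of the entries and the bias of diversified costs.

\subsection{Brief Literature Review}

This paper draws on work in portfolio choice, spread estimation and functional estimation.

\citet{DMN} and \citet{HV} study uncertainty about returns when trading is costly, with the cost parameters given. \citet{MCL} analyze the sensitivity of optimal execution to errors in price impact parameters. Our question is how small errors in costs can be made.

For a single spread, \citet{Harris} documents the noise and bias of Roll's estimator, and \citet{CLSY} develop semiparametric estimators. The rate $n^{-1/4}$ for one spread near zero is the familiar rate for a mixture whose components merge \citep{Chen}, and we do not claim it as new. Low-frequency spread estimates are widely aggregated into the costs of large portfolios \citep{NMV}. \citet{JZ} show that popular estimators have a volatility-driven bias when spreads are small, and \citet{AGK} reduce the bias using open, high and low prices. These papers concern particular estimators. To our knowledge, minimax rates for the cost of a portfolio, or for the cost-aware trade with estimated costs, were not known.

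Our lower bound uses priors with matching moments, and our upper bound uses unbiased estimation of an approximating polynomial. Both devices come from \citet{LNS} and \citet{CaiLow}. The closest rate is that of \citet{CCT}. For $s$ independent Gaussian means observed with variance $1/n$, it gives $(n\log s)^{-1/4}$ for the average of $|\theta_j|^{1/2}$. Our exponent differs because $\theta_j=\alpha_j^2$ is nonnegative, so the singularity lies at an endpoint, as in \citet{JVHW} and \citet{WY}. Two further features require separate arguments. The returns of one asset form a hidden Markov model, which Lemma~\ref{lem:kernel} handles. Different assets may also be arbitrarily correlated. For this we adapt the variance estimator of \citet{Rao}, and show in Lemma~\ref{lem:hedge} that its errors are, up to a constant, no larger than for independent assets. That bias reduction can force large variance goes back to \citet{DS}; see also \citet{DSH}.

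\subsection{Organization of the Paper}

Section~\ref{sec:meth} gives the model, the estimators and the results. Section~\ref{sec:conc} concludes. All proofs are in the Supplementary Material that follows it.

\medskip
\noindent\textbf{Notations}: Put $\ell_k=\log(ek)$. The letters $c,C$ denote positive constants that may change between appearances. They are absolute unless a dependence is stated, and $\asymp$ means equality up to such constants. The entrywise product is $\odot$, the positive semidefinite order is $\preceq$, and $\bm e_j$ is the $j$th unit vector. For a matrix, $|||\cdot|||_\infty$ is the largest absolute row sum and $\|\cdot\|_F$ is the Frobenius norm. Throughout, $n$ exceeds an absolute constant.

\section{Methodology}\label{sec:meth}

\subsection{Preliminary}

In Roll's model each closing log price is an efficient price plus or minus a half-spread $\alpha_j$, which is also the proportional cost of trading. The observed returns are
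\begin{equation}\label{eq:roll}
\bR_i=\bm E_i+\ba\odot(\bm q_i-\bm q_{i-1}),\qquad i=1,\dots,n.
\end{equation}
We call $(\bmu,\bS,\ba)$ a market and always assume:
\begin{itemize}
\item[(B1)] The efficient returns $\bm E_i$ are i.i.d.\ $N(\bmu,\bS)$ with $\max_j\Sigma_{jj}\le1$. The trade directions $q_{ij}$ are i.i.d.\ uniform signs, independent of the $\bm E_i$. The half-spreads satisfy $0\le\alpha_j\le\bar\alpha$ for a known $\bar\alpha\in(0,1]$.
\end{itemize}
The \emph{minimax error} over a class of markets is the infimum of those $t$ for which some estimator, possibly randomized, has error at most $t$ with probability at least $3/4$ in every market of the class.

Write $\bt=\ba\odot\ba$, $\bT=\diag(\bt)$ and $\bO=\Cov(\bR_i)=\bS+2\bT$. Let $N=\lfloor n/12\rfloor\ge n/24$, and for $i=1,\dots,2N$ set
\[
\bX_i=(\bR_{6i-5}-\bR_{6i-2})/\sqrt2,\qquad \bX_i'=(\bR_{6i-4}-\bR_{6i-1})/\sqrt2 .
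\]
These pairs involve disjoint sets of the variables in \eqref{eq:roll}. They are therefore i.i.d., with mean zero and
\begin{equation}\label{eq:moments}
\E\bX_i\bX_i^\top=\bO,\qquad \E\bX_i\bX_i'^\top=-\bT .
\end{equation}

The first lemma is behind all our lower bounds on costs. Consider one asset with mean $0$ and efficient variance $1$. Let $P_\alpha$ be the law of its $n$ returns. For a prior $\nu$, let $\Lambda_\nu$ be the density of $\int P_\alpha\,d\nu(\alpha)$ with respect to $P_0$.

\begin{lemma}\label{lem:kernel}
Let $\nu_0,\nu_1$ be probability measures on $[0,b]$ whose moments of order $2k$ agree for all $k<k_0$. Then
\[
\E_{P_0}(\Lambda_{\nu_1}-\Lambda_{\nu_0})^2\le\sum_{k\ge k_0}\frac{(8nb^4)^k}{k!}.
\]
In particular, $\chi^2(P_b,P_0)\le\exp(8nb^4)-1$.
\end{lemma}

\subsection{Cost-aware Portfolio with Estimated Transaction Cost}

Fix $\gamma>0$ and $K\ge3$. The holdings $\bw^+$ are nonrandom, with $\|\bw^+\|_1\le K$. They vanish at the construction stage and sum to one at a reallocation stage. Define
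\[
\begin{array}{lll}
\text{quadratic cost, }\beta_j=2\alpha_j^2:&\bH=\bO,&\epsilon_k=\sqrt{\ell_k/n};\\[3pt]
\text{proportional cost}:&\bH=\bS,&\epsilon_k=\sqrt{\ell_k/n}+\min\{\bar\alpha,(\ell_k/n)^{1/4}\}.
\end{array}
\]
In each case $\bH$ is the matrix of the quadratic part of $L$. Let $\cA$ be the support of $\bd^*$ in \eqref{eq:problem}. In this subsection only, we also assume:
\begin{itemize}
\item[(B2)] $\lambda_{\min}(\bS)\ge1/K$, $\lambda_{\max}(\bH_{\cA,\cA})\le K$ and $|||\bH_{\cA,\cA}^{-1}|||_\infty\le K$.
\item[(B3)] $|\cA|\le s$, $\|\bd^*\|_1\le K$ and $\min_{j\in\cA}|\delta_j^*|\ge M\sqrt s\,\epsilon_p$.
\end{itemize}

\begin{remark}
Assumption (B2) plays the role of the matrix conditions of \citet{FMYY}. Under (B3), $\bd^*$ also solves their cardinality-constrained problem for any cap of at least $s$. The signal condition has the same order as theirs for quadratic costs, and for proportional costs when $\bar\alpha=O(\sqrt{\log p/n})$.
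\end{remark}

\begin{theorem}\label{thm:weights}
There is $M=M(\gamma,K)\ge1$ such that the following holds for either cost function. If $2\le s\le p$ and $2Ms^{3/2}\epsilon_p\le1$, the minimax $\ell_\infty$ error for $\bd^*$ under (B1)--(B3) is of order $\epsilon_s$, with constants depending only on $\gamma$ and $K$. The lower bound holds even if $\bS=\bI$ and the support and signs of $\bd^*$ are known. Under proportional costs, its second term remains when $\bmu$ is known as well.
\end{theorem}

Up to a constant, the condition on $s^{3/2}\epsilon_p$ is what (B3) already forces when $|\cA|=s$. The quadratic specification is easy to learn because $\bS+\diag(\bm\beta)$ is exactly the covariance matrix of observed returns. The proportional one requires the square root of a moment that may be close to zero.

Suppose that $\bar\alpha\asymp\sqrt{\log p/n}$ and $\log^2p\le n$. Then $\epsilon_s\asymp\sqrt{\log p/n}$ under proportional costs. Theorem~3 of \citet{FMYY} offers the rates $\sqrt{\log k/n}$ for all $k\in[s,p]$. Only the slowest of these survives the estimation of costs.

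\subsection{Transaction Cost of a Diversified Trade}

We now fix a trade $\bd$ and estimate its cost $T=\sum_j\alpha_j|\delta_j|$. Put $z=n\bar\alpha^4$. For $\ell\ge1$ define
\[
D(\ell)=\begin{cases}(z\ell^3)^{1/4},&\ell\le z,\\ \ell/\log(e\ell/z),&\ell>z,\end{cases}
\qquad \psi(\ell)=\frac{\bar\alpha}{\max\{1,D(\ell)\}},\qquad
\Psi(\bd)=\sum_{j=1}^p|\delta|_{(j)}\,\psi(\ell_j).
\]
Thus $\psi(\ell)=(n\ell^3)^{-1/4}$ for $\ell\le z$, and $\psi(1)=\min\{\bar\alpha,n^{-1/4}\}$. The function $D$ is continuous and nondecreasing, and $D(\ell)/\ell$ is nonincreasing. Hence
\begin{equation}\label{eq:mono}
\psi(\ell)\text{ is nonincreasing and }\ell\psi(\ell)\text{ is nondecreasing.}
\end{equation}

Our estimator accepts a large variance for each asset in exchange for a small bias, and relies on averaging across assets. Averaging can fail for the products $-X_{ij}X'_{ij}$, because common factors make their errors move together. The next two lemmas remove this dependence. We know no reference for the first and include its short proof.

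\begin{lemma}\label{lem:hadamard}
If $\bW$ is positive definite with $\max_jW_{jj}\le1$, then $\bW^{-1}\odot\bW^{-1}\succeq\bI$.
\end{lemma}

\begin{lemma}\label{lem:hedge}
Assume (B1), and restrict all vectors and matrices to some group of assets. Let $\bW\succeq\bO$ be a nonrandom positive definite matrix with $\max_jW_{jj}\le5$, and put $\bP=\bW^{-1}$. Then
\begin{equation}\label{eq:Y}
\bY_i=-(\bP\odot\bP)^{-1}\big[(\bP\bX_i)\odot(\bP\bX_i')\big]
\end{equation}
satisfies $\E\bY_i=\bt$ and $\Cov(\bY_i)\preceq125\,\bI$.
\end{lemma}

The following lemma takes square roots with a prescribed bias.

\begin{lemma}\label{lem:poly}
Let $1\le\ell\le n$, and suppose we observe $N$ i.i.d.\ vectors with mean $\ba\odot\ba$, where $0\le\alpha_j\le\bar\alpha$, and covariance matrix at most $125\,\bI$. There is an estimator $\tilde\ba$, defined by \eqref{eq:ustat} below and computed coordinate by coordinate, such that
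\[
\|\E\tilde\ba-\ba\|_\infty\le C\psi(\ell),\qquad \Cov(\tilde\ba)\preceq Ce^{\ell}\psi(\ell)^2\,\bI .
\]
\end{lemma}

Algorithm~\ref{alg} combines these steps on groups small enough for $\bO$ to be estimated.

\begin{algorithm}[htbp]
\caption{Estimating the Cost of a Trade}\label{alg}
\begin{algorithmic}[1]
\State Relabel the traded assets so that $|\delta_1|\ge|\delta_2|\ge\cdots$.
\State Split them into consecutive groups. A group starting at index $i$ has nominal size $m=\min\{i,\lfloor n^{1/4}\rfloor\}$, and only the last group may be smaller.
\For{each group $G$}
\State On the assets of $G$, compute $\bW=\bI+N^{-1}\sum_{h=1}^N\bX_h\bX_h^\top$.
\State Compute $\bY_{N+1},\dots,\bY_{2N}$ from \eqref{eq:Y}.
\State Compute $\tilde\ba$ from these vectors as in Lemma~\ref{lem:poly}, with $\ell=\ell_m$.
\State Let $\hat T_G$ be $\sum_{j\in G}|\delta_j|\tilde\alpha_j$, truncated to $[0,\bar\alpha\sum_{j\in G}|\delta_j|]$.
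\EndFor
\State \textbf{Output:} $\hat T=\sum_G\hat T_G$.
\end{algorithmic}
\end{algorithm}

The counterpart of Lemma~\ref{lem:poly} is a pair of distributions of spreads that have different means but generate almost the same returns.

\begin{lemma}\label{lem:priors}
For each $\ell\ge1$ there are probability measures $\nu_0^\ell,\nu_1^\ell$ on $[0,\min\{\bar\alpha,\ell\psi(\ell)\}]$ with
\[
c_0\psi(\ell)\le\int\alpha\,d\nu_1^\ell-\int\alpha\,d\nu_0^\ell\le C\psi(\ell),\qquad
\E_{P_0}(\Lambda_{\nu_1^\ell}-\Lambda_{\nu_0^\ell})^2\le e^{-4\ell},
\]
where $c_0\in(0,1)$ is an absolute constant.
\end{lemma}

\begin{theorem}\label{thm:cost}
Assume (B1), and let $\bd$ be any given trade.
\begin{itemize}
\item[(i)] If $\|\bd\|_0\le n^\kappa$ for some $\kappa\ge1$, then Algorithm~\ref{alg} satisfies $\E|\hat T-T|\le C_\kappa\Psi(\bd)$ in every market, where $C_\kappa$ depends only on $\kappa$.
\item[(ii)] Let $\bmu$ and $\bS$ be fixed and known. The minimax error for $T$ over $\ba\in[0,\bar\alpha]^p$ is at least $c\sqrt{\lambda_{\min}(\bS)}\,\Psi(\bd)$.
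\end{itemize}
In particular, for $\|\bd\|_0\le n^\kappa$ the minimax error under (B1) is of order $\Psi(\bd)$.
\end{theorem}

Part (ii) applies to each covariance matrix separately, so it covers every factor model in (B1) with idiosyncratic variances bounded below. Two regimes of the rate are worth recording.

\begin{corollary}\label{cor:regimes}
Assume (B1), let $s=\|\bd\|_0\le n^\kappa$, and allow constants to depend on $\kappa$.
\begin{itemize}
\item[(i)] If $\bar\alpha\ge(\ell_s/n)^{1/4}$, the minimax error for $T$ has the order \eqref{eq:lorentz}. If the nonzero $|\delta_j|$ are equal, this is of order $\|\bd\|_1(n\ell_s^3)^{-1/4}$.
\item[(ii)] If $\bar\alpha\le n^{-1/3}$, the minimax error is of order $\bar\alpha\|\bd\|_1$.
\end{itemize}
\end{corollary}

Part (ii) includes $\bar\alpha\asymp\sqrt{\log p/n}$ whenever $\log p=o(n^{1/3})$. In that regime no estimator improves by more than a constant factor, in the worst case, on declaring trading to be free.

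Next, consider a new fund that buys a given portfolio $\bw$. With the cost charged against one period's return, its net Sharpe ratio is
\[
\mathrm{SR}(\bw)=\frac{\bmu^\top\bw-\sum_j\alpha_j|w_j|}{\sqrt{\bw^\top\bS\bw}} .
\]

\begin{corollary}\label{cor:sharpe}
Fix $\bar\alpha\in(0,1]$ and $K\ge1$, and let $s\le p$ depend on $n$. Consider all given portfolios with $\one^\top\bw=1$ and $\|\bw\|_0\le s$, and all markets satisfying (B1), $\lambda_{\min}(\bS)\ge1/K$ and $|\mathrm{SR}(\bw)|\le K$. There is an estimator of $\mathrm{SR}(\bw)$ that is consistent uniformly over these portfolios and markets if and only if
\[
s=o\big(\sqrt{n\log^3n}\big).
\]
\end{corollary}

With known costs, the net Sharpe ratio of a given portfolio can be estimated from its own return series, whatever $s$ is. The restriction in Corollary~\ref{cor:sharpe} is therefore due to the costs alone. The Sharpe ratio results of \citet{FMYY} concern ratios before costs, and their Corollary~1 assumes $s=o(\sqrt{n/\log n})$. For ratios net of estimated proportional costs, in the class above, that range can be widened by a factor $\log^2n$ and no more, even when the weights are given.

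\subsection{One Table of Spreads for All Trades}

Algorithm~\ref{alg} is tuned to the trade. In applications, one vector $\hat\ba$ is usually computed in advance and used for every strategy. The next result limits that practice, even if each entry uses the returns of all assets.

\begin{theorem}\label{thm:table}
Assume (B1) with $\bar\alpha=1$, $\bmu=\bm0$, $\bS=\bI$ and $p$ even. Let $1\le B\le n$, and let $\hat\ba$ be any estimator with
\begin{equation}\label{eq:mse}
\E(\hat\alpha_j-\alpha_j)^2\le B^2n^{-1/2}\quad\text{for all $j$ and all }\ba\in[0,1]^p .
\end{equation}
Then there are $\ba\in[0,1]^p$ and a set $S$ of $p/2$ assets such that
\[
\Big|\frac1{|S|}\sum_{j\in S}(\E\hat\alpha_j-\alpha_j)\Big|\ge c\,\{n\log^3(eB)\}^{-1/4}.
\]
Conversely, if $B$ exceeds an absolute constant, some estimator satisfies \eqref{eq:mse} and has bias at most $C\{n\log^3(eB)\}^{-1/4}$ in absolute value in every coordinate.
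\end{theorem}

A table that attains the single-asset rate $n^{-1/4}$, as Roll's truncated estimator does, has bounded $B$. It therefore misprices some equally weighted trade in half of the universe by order $n^{-1/4}$, however large $p$ is. For $p\le n^\kappa$, a table whose expected error on all such trades is of the optimal order must have $\log(eB)\ge c\log p$, with $c$ depending on $\kappa$ and the constant in its rate. Some of its entries then miss the single-asset rate by a power of $p$.

\section{Conclusion}\label{sec:conc}

In Roll's model, learning costs from closing prices leaves the rate for the quadratic specification $\beta_j=2\alpha_j^2$ intact. For proportional costs with a fixed bound it introduces errors of order $n^{-1/4}$, up to logarithms. Diversification over polynomially many assets reduces the error in total cost by a factor of exact order $\log^{3/4}s$.

The lower bounds concern closing prices only; quotes, intraday prices and an investor's own executions carry further information. The upper bounds use the independence of trade directions, and their constants have not been tuned for practical use. We leave open the case of correlated order flow and the sharp constant in Corollary~\ref{cor:regimes}(i).

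\appendix
\section{Supplementary Material}

We use two standard facts. The two error probabilities of any test between laws $Q_0$ and $Q_1$ sum to at least $1-\mathrm{TV}(Q_0,Q_1)$. If $Q_0,Q_1$ have densities $\Lambda_0,\Lambda_1$ with respect to a probability measure $P$, then $\mathrm{TV}(Q_0,Q_1)\le\frac12\|\Lambda_1-\Lambda_0\|_{L^2(P)}$. Together they give the following.
\begin{itemize}
\item[($*$)] Suppose that a mixture of alternative markets has $\chi^2$ divergence less than $1$ from a null market, and that each alternative target is at distance at least $t$ from the null target. Then the minimax error is at least $t/2$.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:kernel}}

Let $\nabla$ be the $n\times(n+1)$ differencing matrix, whose operator norm is at most $2$. Given the sign vector $\bm q$, the returns are $N(\alpha\nabla\bm q,\bI)$. Let $\bm q'$ be an independent copy of $\bm q$, and put $Z=\bm q^\top\nabla^\top\nabla\bm q'$. Integrating the product of two Gaussian likelihood ratios gives
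\[
\E_{P_0}\Big[\frac{dP_\alpha}{dP_0}\frac{dP_{\alpha'}}{dP_0}\Big]=\E e^{\alpha\alpha'Z}=\sum_{k\ge0}\frac{\E Z^{2k}}{(2k)!}\,\alpha^{2k}\alpha'^{2k},
\]
because $Z$ is bounded and symmetric. Given $\bm q'$, the variable $Z$ is a Rademacher sum with variance $\|\nabla^\top\nabla\bm q'\|_2^2\le4\cdot4n$. Even moments of Rademacher sums are at most the Gaussian ones, so
\[
\frac{\E Z^{2k}}{(2k)!}\le\frac{(2k-1)!!\,(16n)^k}{(2k)!}=\frac{(8n)^k}{k!}.
\]
Integrate the expansion against $\nu_1-\nu_0$ in each variable. The difference of the moments of order $2k$ vanishes for $k<k_0$, and is at most $b^{2k}$ in absolute value otherwise. This proves the first claim. For the second, take point masses at $0$ and $b$, with $k_0=1$. \qed

\subsection{Proof of Theorem \ref{thm:weights}}

In this proof constants may depend on $\gamma$ and $K$, but not on $M$.

\emph{Lower bound.} Take $\bS=\bI$ and $\cA=\{1,\dots,s\}$, with indicator vector $\one_\cA$. Put $\bd^0=\one_\cA/s$ at the construction stage and $\bd^0=\one_\cA/s-\bm e_1$ at a reallocation stage. Let $\gamma\bmu^0=2(\bw^++\bd^0)$. With this mean, $L(\bd)=\|\bd-\bd^0\|_2^2+\mathbf C(\bd)$ up to an additive constant.

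Each optimum constructed below is supported on $\cA$ and within $1/(2s)$ of $\bd^0$ in $\ell_\infty$, because $\epsilon_s\le\epsilon_p\le1/s$. It therefore has the signs $\bm g$ of $\bd^0$, has $\ell_1$ norm at most $3$, and has nonzero entries of size at least $1/(2s)\ge M\sqrt s\,\epsilon_p$. Also $\bH=\bI$ in each case. So (B2) and (B3) hold. We use the inequality $e^{x\ell_s}-1\le xes$ for $0\le x\le1$, which follows from convexity.

For either cost, take $\ba=\bm0$ and $t=\min\{1/5,1/\gamma\}\sqrt{\ell_s/n}$. Compare $\bmu^0$ with the uniform mixture of the means $\bmu^0+t(\bm e_{2i-1}-\bm e_{2i})$, $i\le\lfloor s/2\rfloor$. The divergence is
\[
\chi^2=\frac{e^{2nt^2}-1}{\lfloor s/2\rfloor}\le\frac{6e}{25}<1 .
\]
The optimum moves from $\bd^0$ by $\gamma t(\bm e_{2i-1}-\bm e_{2i})/2$. By ($*$), the minimax error is at least $c\sqrt{\ell_s/n}$.

For proportional costs, keep $\bmu=\bmu^0$ and set $\alpha_j=\bar\alpha$ outside $\cA$. Let $b=\frac13\min\{\bar\alpha,(\ell_s/n)^{1/4}\}$. Under the null, $\ba$ vanishes on $\cA$ and the optimum is $\bd^0$. Alternative $j\in\cA$ changes $\alpha_j$ to $b$. We claim that its optimum is
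\[
\bd^j=\bd^0-\tfrac12bg_j(\bm e_j-\one_\cA/s).
\]
At this point every partial derivative of $L$ on $\cA$ equals $bg_j/s$. Outside $\cA$ the partial subdifferential is $[-\bar\alpha,\bar\alpha]$, which contains $bg_j/s$. Thus a multiple of $\one$ is a subgradient, and the claim follows. Moreover $\|\bd^j-\bd^0\|_\infty\ge b/4$. The assets are independent, so Lemma~\ref{lem:kernel} shows that the uniform mixture of the alternatives has
\[
\chi^2=\frac{\chi^2(P_b,P_0)}{s}\le\frac{e^{8\ell_s/81}-1}{s}\le\frac{8e}{81}<1 .
\]
By ($*$), the minimax error is at least $b/8$.

\emph{Upper bound.} Write $L(\bd)=\bd^\top\bH\bd-\bm u^\top\bd+\|\bm\tau\odot\bd\|_1$, where $\bm u=\gamma\bmu-2\bS\bw^+$. Here $\bm\tau=\bm0$ for quadratic costs and $\bm\tau=\ba$ for proportional costs. Estimate $\bO$ and $\bt$ by the sample versions of \eqref{eq:moments}, and $\bmu$ by the average of the $\bR_{6i-5}$. Set
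\[
\hat\bS=\hat\bO-2\diag(\hat\bt),\qquad \hat\alpha_j=\min\{\bar\alpha,\max(\hat\theta_j,0)^{1/2}\},
\]
and define $\hat\bH,\hat{\bm u},\hat{\bm\tau},\hat L$ by substitution. Then $|\hat\alpha_j-\alpha_j|\le\min\{\bar\alpha,|\hat\theta_j-\theta_j|^{1/2}\}$.

Each entry of $\hat\bH-\bH$, $\hat{\bm u}-\bm u$ and $\hat\bt-\bt$ is an average of $2N$ i.i.d.\ centered variables with bounded sub-exponential norm. For $\hat{\bm u}$ this uses $\|\bw^+\|_1\le K$. Also $\ell_p\le n$, since $\epsilon_p\le1$. By Bernstein's inequality and two union bounds, the following holds with probability at least $3/4$. All entries of $\hat\bH,\hat{\bm u},\hat{\bm\tau}$ have error at most $C\epsilon_p$, and all entries of $\hat\bH_{\cA,\cA},\hat{\bm u}_\cA,\hat{\bm\tau}_\cA$ have error at most $C\epsilon_s$. We work on this event.

On the ball $\|\bd\|_1\le K$, the function $\hat L-L$ is $\lambda$-Lipschitz in $\ell_1$, with $\lambda=C\epsilon_p$. Let $\tilde\bd$ minimize $\hat L(\bd)+\lambda\|\bd\|_1$ over the feasible trades in this ball, and put $\bm\Delta=\tilde\bd-\bd^*$. Strong convexity of $L$ and the usual Lasso argument give
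\[
K^{-1}\|\bm\Delta\|_2^2\le L(\tilde\bd)-L(\bd^*)\le\lambda\big(\|\bm\Delta\|_1+\|\bd^*\|_1-\|\tilde\bd\|_1\big)\le2\lambda\|\bm\Delta_\cA\|_1\le2\lambda\sqrt s\,\|\bm\Delta\|_2 .
\]
For large $M$, thresholding $\tilde\bd$ at $M\sqrt s\,\epsilon_p/2$ therefore recovers $\cA$ and the signs $\bm g$ of $\bd^*$. If $\cA$ is empty we are done.

Otherwise restrict all vectors and matrices to $\cA$. Let $\hat\bd$ minimize $\bd^\top\hat\bH\bd-(\hat{\bm u}-\hat{\bm\tau}\odot\bm g)^\top\bd$ subject to the budget constraint. The matrix $\hat\bH$ is positive definite for large $M$, since $s\epsilon_s\le1/(2M)$. Subtracting the first-order conditions for $\hat\bd$ and $\bd^*$ gives, for some scalar $h$,
\[
2\bH(\hat\bd-\bd^*)=-2(\hat\bH-\bH)\hat\bd+(\hat{\bm u}-\bm u)-(\hat{\bm\tau}-\bm\tau)\odot\bm g+h\one .
\]
Multiply by $\bm Q=\bH^{-1}-\bH^{-1}\one\one^\top\bH^{-1}/(\one^\top\bH^{-1}\one)$. We have $\bm Q\one=\bm0$, and $\bm Q\bH$ fixes vectors with zero sum. By (B2), $\one^\top\bH^{-1}\one\ge|\cA|/K$, so $|||\bm Q|||_\infty\le K+K^3$. Hence
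\[
\|\hat\bd-\bd^*\|_\infty\le C\epsilon_s(1+\|\hat\bd\|_1)\le C\epsilon_s\big(1+K+s\|\hat\bd-\bd^*\|_\infty\big).
\]
For large $M$ the last term can be absorbed in the left side. \qed

\subsection{Proof of Lemma \ref{lem:hadamard}}

Fix a vector $\bm u$ and let $\bm F=\bW^{-1/2}\diag(\bm u)\bW^{-1/2}$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Then $\bm u^\top(\bW^{-1}\odot\bW^{-1})\bm u=\|\bm F\|_F^2$.

Let $S$ be a set of $k$ indices. The rows of $\bW^{1/2}$ indexed by $S$ can be written as $(\bW_{S,S})^{1/2}\bm O$, where $\bm O$ has orthonormal rows. Take the principal minor on $S$ of the identity $\diag(\bm u)=\bW^{1/2}\bm F\bW^{1/2}$. By Hadamard's inequality $\det\bW_{S,S}\le1$, so
\[
\prod_{j\in S}|u_j|=\det(\bW_{S,S})\,|\det(\bm O\bm F\bm O^\top)|\le\prod_{i=1}^k\sigma_i .
\]
Thus $(u_j^2)$ is weakly log-majorized by $(\sigma_i^2)$. Weak log-majorization implies weak majorization \citep[Chapter~II]{Bhatia}, so $\|\bm u\|_2^2\le\|\bm F\|_F^2$. \qed

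\subsection{Proof of Lemma \ref{lem:hedge}}

By \eqref{eq:moments}, the $j$th entry of $(\bP\bX_1)\odot(\bP\bX_1')$ has mean $-(\bP\bT\bP)_{jj}=-\sum_kP_{jk}^2\theta_k$. Hence $\E\bY_1=\bt$.

Put $\bm Z=\ba\odot(\bm q_1-\bm q_4)/\sqrt2$, and write $\bX_1=\bm U+\bm Z$ and $\bX_1'=\bm U'-\bm Z$. The vectors $\bm U,\bm U',\bm Z$ are independent and centered. Their covariance matrices are $\bS+\bT$, $\bS+\bT$ and $\bT$, each at most $\bW$. For symmetric $\bm A$,
\[
\bX_1^\top\bm A\bX_1'=\bm U^\top\bm A\bm U'-\bm U^\top\bm A\bm Z+\bm Z^\top\bm A\bm U'-\bm Z^\top\bm A\bm Z ,
\]
and the four terms are uncorrelated. Each of the first three has variance at most $\tr(\bm A\bW\bm A\bW)$. The entries of $\bm Z$ are independent with $\E Z_j^4=2\theta_j^2$, so the last has variance at most $2\tr(\bm A\bT\bm A\bT)$. Therefore
\begin{equation}\label{eq:var}
\Var(\bX_1^\top\bm A\bX_1')\le5\tr(\bm A\bW\bm A\bW).
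\end{equation}
Given $\bm v$, set $\bm u=(\bP\odot\bP)^{-1}\bm v$ and $\bm A=\bP\diag(\bm u)\bP$. Then $\bm v^\top\bY_1=-\bX_1^\top\bm A\bX_1'$, and \eqref{eq:var} gives
\[
\Var(\bm v^\top\bY_1)\le5\,\bm u^\top(\bP\odot\bP)\bm u=5\,\bm v^\top(\bP\odot\bP)^{-1}\bm v\le125\|\bm v\|_2^2 .
\]
The last step is Lemma~\ref{lem:hadamard} applied to $\bW/5$. \qed

\subsection{Proof of Lemma \ref{lem:poly}}

Let $d=\lfloor\eta D(\ell)\rfloor$, where $\eta\le1/48$ is a small absolute constant. Since $D(\ell)\le n$, we have $d\le N/2$. Also $\bar\alpha/(d+1)\le C\psi(\ell)$.

We use the following facts about the Chebyshev polynomials $\mathsf T_r$ on $[-1,1]$ \citep{Rivlin}. First, $\mathsf T_{2r}(x)=\mathsf T_r(2x^2-1)$. Second, for $k\le r$,
\[
\max_{[-1,1]}|\mathsf T_r^{(k)}|=\prod_{i=0}^{k-1}\frac{r^2-i^2}{2i+1}\le\frac{r^{2k}}{k!}.
\]
Third, $|x|=\frac2\pi+\frac4\pi\sum_{r\ge1}\frac{(-1)^{r+1}}{4r^2-1}\mathsf T_{2r}(x)$. Define the polynomial
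\[
f(\theta)=\sum_{k=0}^df_k\theta^k=\bar\alpha\Big\{\frac2\pi+\frac4\pi\sum_{r=1}^d\frac{(-1)^{r+1}}{4r^2-1}\mathsf T_r\Big(\frac{2\theta}{\bar\alpha^2}-1\Big)\Big\}.
\]
For $0\le\theta\le\bar\alpha^2$, these facts give
\begin{equation}\label{eq:approx}
|f(\theta)-\sqrt\theta|\le\frac{2\bar\alpha}{\pi(2d+1)},\qquad
|f^{(k)}(\theta)|\le\frac{\bar\alpha}{d}\cdot\frac{(2d^2/\bar\alpha^2)^k}{k!}\quad(1\le k\le d).
\end{equation}

Call the observed vectors $\bY_1,\dots,\bY_N$. For $\bm y\in\mathbb R^N$, let $U_k(\bm y)=\binom Nk^{-1}\sum_{|I|=k}\prod_{i\in I}y_i$, and set
\begin{equation}\label{eq:ustat}
\tilde\alpha_j=\sum_{k=0}^df_k\,U_k(Y_{1j},\dots,Y_{Nj}).
\end{equation}
Put $\bm\xi_j=(Y_{ij}-\theta_j)_{i\le N}$. Since $U_k(\theta\one+\bm\xi)=\sum_h\binom kh\theta^{k-h}U_h(\bm\xi)$, we have
\[
\tilde\alpha_j=f(\theta_j)+\sum_{k=1}^d\frac{f^{(k)}(\theta_j)}{k!}U_k(\bm\xi_j).
\]
So $\E\tilde\alpha_j=f(\theta_j)$, and the bias bound follows from \eqref{eq:approx}. If $d=0$ the estimator is constant and we are done.

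Let $d\ge1$ and $\bm V=\Cov(\bY_1)$. By independence, $\E U_k(\bm\xi_j)U_{k'}(\bm\xi_{j'})$ is zero for $k\ne k'$ and equals $\binom Nk^{-1}V_{jj'}^k$ for $k=k'$. The matrix $(V_{jj'}^k)$ is a principal submatrix of the $k$th Kronecker power of $\bm V$, so it is at most $125^k\bI$. Using $\binom Nk\ge(N/2)^k/k!$, $N\ge n/24$ and \eqref{eq:approx}, we obtain
\[
\Cov(\tilde\ba)\preceq\frac{\bar\alpha^2}{d^2}\sum_{k=1}^d\frac{(24000\,d^4/z)^k}{(k!)^3}\,\bI .
\]
It remains to bound the sum by $e^\ell$. Put $y=24000\,\eta^4\ell^3$, and note that
\[
\sum_k\frac{y^k}{(k!)^3}\le\Big(\sum_k\frac{y^{k/3}}{k!}\Big)^3=\exp(3y^{1/3}).
\]
If $\ell\le z$, then $24000\,d^4/z\le y$. If $\ell>z$, put $\rho=e\ell/z$. Then $d\le\eta\ell/\log\rho\le\eta\ell$, so $24000\,d^4/z\le\rho y$ and $\rho^d\le e^{\eta\ell}$. In both cases the sum is at most $\exp(\eta\ell+3y^{1/3})$. This is at most $e^\ell$ for small $\eta$. \qed

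\subsection{Proof of Lemma \ref{lem:priors}}

Let $\mathcal E_r$ be the uniform distance on $[-1,1]$ from $|x|$ to the polynomials of degree at most $r$. For even $r>0$, Lemma~1 of \citet{CaiLow} provides two symmetric probability measures on $[-1,1]$ whose moments agree up to order $r$ and whose first absolute moments differ by $2\mathcal E_r$. By \citet{Bernstein}, $\mathcal E_r\asymp1/r$.

Take the images of these measures under $x\mapsto b|x|$, with $r=2(k_0-1)$. For $k_0=1$ use point masses at $0$ and $b$ instead. For every $k_0\ge1$ this gives measures on $[0,b]$ whose moments of order $2k$ agree for $k<k_0$, and whose means differ by an amount of order $b/k_0$. Choose
\[
b=\tfrac13\min\{\bar\alpha,(\ell/n)^{1/4}\},\qquad \rho=e\max\{1,\ell/z\},\qquad k_0=\lceil5\ell/\log\rho\rceil .
\]
If $\ell\le z$, then $3b=\ell\psi(\ell)$ and $k_0\asymp\ell$. If $\ell>z$, then $3b=\bar\alpha\le\ell\psi(\ell)$ and $k_0\asymp\max\{1,D(\ell)\}$. In both cases $b/k_0\asymp\psi(\ell)$ and the support is as claimed.

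Finally, $8nb^4=\frac8{81}\min\{z,\ell\}\le\ell/\rho$. By Lemma~\ref{lem:kernel}, the squared distance between the densities is at most
\[
\sum_{k\ge k_0}\frac{(\ell/\rho)^k}{k!}\le\rho^{-k_0}e^\ell\le e^{-4\ell}.
\]
\qed

\subsection{Proof of Theorem \ref{thm:cost}}

Assume $\bd\ne\bm0$. Relabel so that $a_j=|\delta_j|$ is nonincreasing, and write $\Psi=\Psi(\bd)$. By \eqref{eq:mono}, the terms $a_j\psi(\ell_j)$ are nonincreasing.

\emph{Part (i).} Consider a group $G$ with first index $i$ and nominal size $m\le n^{1/4}$. Let $T_G=\sum_{j\in G}a_j\alpha_j$. The entries of $\bX_1$ have bounded fourth moments, so $\E\|\bW-\bI-\bO_{G,G}\|_F^2\le Cm^2/n$. The event that this norm is at most $1$ therefore has probability at least $1-Cn^{-1/2}$.

On that event $\bW\succeq\bO_{G,G}$, and $W_{jj}\le5$ because $\Omega_{jj}\le3$. The last $N$ pairs are independent of $\bW$. Conditionally on $\bW$, Lemmas~\ref{lem:hedge} and~\ref{lem:poly} bound the absolute bias of $\sum_{j\in G}a_j\tilde\alpha_j$ by $Cma_i\psi(\ell_m)$. They bound its variance by $Cma_i^2\cdot em\,\psi(\ell_m)^2$. Truncation does not increase the error.

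Off that event the error is at most $ma_i\bar\alpha$. Since $\ell_m\le n^{1/4}$, we have $D(\ell_m)\le\sqrt n$, and so $\bar\alpha n^{-1/2}\le\psi(\ell_m)$. Altogether,
\[
\E|\hat T_G-T_G|\le Cma_i\psi(\ell_m)\le C_\kappa\,ma_i\psi(\ell_i).
\]
The last step uses \eqref{eq:mono} and $\ell_i\le C\kappa\ell_m$. The latter holds because $i\le n^\kappa$ and $m$ equals either $i$ or $\lfloor n^{1/4}\rfloor$.

For the first group, $ma_i\psi(\ell_i)=a_1\psi(1)\le\Psi$. Any other group is preceded by a full group $G'$ with $|G'|\ge m/2$, so $ma_i\psi(\ell_i)\le2\sum_{j\in G'}a_j\psi(\ell_j)$. Summing over the groups proves (i).

\emph{Part (ii).} Let $v=\lambda_{\min}(\bS)$, which we may assume lies in $(0,1]$. Take returns from the market $(\bm0,\bI,\ba)$, multiply them by $\sqrt v$, and add independent $N(\bmu,\bS-v\bI)$ vectors. The result has the law of returns from the market $(\bmu,\bS,\sqrt v\ba)$. It therefore suffices to treat $\bmu=\bm0$ and $\bS=\bI$.

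Fix an absolute integer $J$ with $\sum_{j>J}\ell_j^2/j^2\le c_0^2/640$.

\emph{Case 1: $\sum_{j\le J}a_j\psi(\ell_j)\ge\Psi/2$.} Then $a_1\psi(1)\ge\Psi/(2J)$. Compare $\ba=\bm0$ with $\ba=\psi(1)\bm e_1/3$. Lemma~\ref{lem:kernel} gives $\chi^2\le e^{8/81}-1<1$. By ($*$), the minimax error is at least $\Psi/(12J)$.

\emph{Case 2: $\sum_{j>J}a_j\psi(\ell_j)>\Psi/2$.} For $h\in\{0,1\}$, define a prior $\Pi_h$ as follows. Set $\alpha_j=0$ for $j\le J$, and draw $\alpha_j\sim\nu_h^{\ell_j}$ independently for $j>J$. Let $t_h$ be the prior mean of $T$. By Lemma~\ref{lem:priors},
\begin{equation}\label{eq:gap}
c_0\Psi/2\le t_1-t_0\le C\Psi .
\end{equation}
Monotonicity gives $a_j\psi(\ell_j)\le\Psi/j$. The prior variance of $T$ is therefore at most
\[
\sum_{j>J}a_j^2\ell_j^2\psi(\ell_j)^2\le\Psi^2\sum_{j>J}\ell_j^2/j^2\le c_0^2\Psi^2/640 .
\]
By Chebyshev's inequality,
\begin{equation}\label{eq:conc}
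\Pi_h\big(|T-t_h|>c_0\Psi/8\big)\le0.1 .
\end{equation}
Under each prior the law of the data is a product over assets. By Lemma~\ref{lem:priors}, the total variation distance between the two laws is at most
\[
\sum_j\tfrac12e^{-2\ell_j}\le\frac{\pi^2}{12e^2}<0.12 .
\]
Suppose that some estimator had error at most $c_0\Psi/9$ with probability at least $3/4$ in every market. Test $\Pi_0$ against $\Pi_1$ by choosing the $t_h$ nearest to the estimate. By \eqref{eq:gap} and \eqref{eq:conc}, the two error probabilities sum to at most $2(0.25+0.1)=0.7$. This is less than $1-0.12$, a contradiction. \qed

\subsection{Proof of Corollaries \ref{cor:regimes} and \ref{cor:sharpe}}

Splitting the sum at $j=\sqrt s$ shows that $\sum_{j\le s}\ell_j^{-r}\asymp s\ell_s^{-r}$ for $r\in\{3/4,3/2\}$.

In Corollary~\ref{cor:regimes}(i) we have $\ell_j\le z$ for all $j\le s$, so the claim follows from Theorem~\ref{thm:cost}. In (ii) we have $z\le n^{-1/3}$. Hence $D(\ell_j)\le(1+\kappa\log n)/(1+\frac13\log n)\le3\kappa$ for $j\le s$, and $\psi(\ell_j)\asymp\bar\alpha$.

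For Corollary~\ref{cor:sharpe}, first let $s=o(\sqrt{n\log^3n})$. For large $n$ we have $s\le n$ and $\ell_s\le z$, and moreover $s^2/(n\ell_s^3)\to0$. Put $\sigma_w^2=\bw^\top\bS\bw\ge\|\bw\|_2^2/K$. By the Cauchy--Schwarz inequality,
\[
\Psi(\bw)\le C\|\bw\|_2\sqrt s\,(n\ell_s^3)^{-1/4}=o(\sigma_w).
\]
So Algorithm~\ref{alg} estimates the cost with error $o_p(\sigma_w)$. Next, $\bO\preceq(1+2K)\bS$. The average of the $\bw^\top\bR_{6i-5}$ thus estimates $\bmu^\top\bw$ with error $O_p(\sigma_w/\sqrt n)$. By \eqref{eq:moments}, the variables
\[
(\bw^\top\bX_i)^2+2(\bw^\top\bX_i)(\bw^\top\bX_i')
\]
have mean $\sigma_w^2$. Their variance is $O(\sigma_w^4)$, since each factor is a sum of independent Gaussian and Rademacher terms. Their average therefore has relative error $O_p(n^{-1/2})$. All these bounds are uniform over the class, and $|\mathrm{SR}(\bw)|\le K$. Substituting the three estimates gives a uniformly consistent estimator.

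Conversely, suppose that $s/\sqrt{n\log^3n}$ is bounded below along a subsequence. Let $\bS=\bI$, and let $\bw$ be equally weighted on $s'=\lfloor\eta\sqrt{n\log^3n}\rfloor\le s$ assets, for a small fixed $\eta>0$. For large $n$, we have $\sqrt{s'}\,\Psi(\bw)\asymp\sqrt\eta$ with absolute constants, and Case~2 of the preceding proof applies to $\bd=\bw$.

Take the known mean $\bmu=t_0\one$, so that $\mathrm{SR}(\bw)=\sqrt{s'}(t_0-T)$. Outside the exceptional events in \eqref{eq:conc}, the bound \eqref{eq:gap} gives $|\mathrm{SR}(\bw)|\le C\sqrt\eta\le1$ for small $\eta$. These markets lie in the class, and the test in Case~2 uses the accuracy of the estimator only in these markets. The minimax error for $\mathrm{SR}(\bw)$ is therefore at least $c_0\sqrt{s'}\,\Psi(\bw)/9\ge c\sqrt\eta$ along the subsequence. \qed

\subsection{Proof of Theorem \ref{thm:table}}

Here $z=n$. Put $\ell=\log(2eB/c_0)$. Then $\ell\asymp\log(eB)$ and $1\le\ell\le n$, so $\psi(\ell)=(n\ell^3)^{-1/4}$. Let $\nu_0,\nu_1$ be the measures of Lemma~\ref{lem:priors}, and let $\mathsf b_j(\ba)=\E\hat\alpha_j-\alpha_j$.

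Fix $j$ and the spreads of the other assets. Apply the Cauchy--Schwarz inequality in the market with $\alpha_j=0$. By independence of the assets and \eqref{eq:mse},
\[
\Big|\int\E\hat\alpha_j\,d(\nu_1-\nu_0)(\alpha_j)\Big|\le Bn^{-1/4}e^{-2\ell}\le Be^{-\ell}\psi(\ell)\le\tfrac12c_0\psi(\ell).
\]
The means of $\nu_1$ and $\nu_0$ differ by at least $c_0\psi(\ell)$. With $\bar\nu=(\nu_0+\nu_1)/2$, it follows that $\int|\mathsf b_j|\,d\bar\nu(\alpha_j)\ge c_0\psi(\ell)/4$. Integrate the other spreads against $\bar\nu$ as well, and sum over $j$. This shows that some $\ba$ has
\[
\sum_j|\mathsf b_j(\ba)|\ge c_0p\,\psi(\ell)/4 .
\]
After changing all signs if necessary, at least half of these biases are nonnegative. Let $S_1$ index the largest $p/2$ of them, and let $S_2$ index the rest. Since $|x|=2\max(x,0)-x$,
\[
\sum_j|\mathsf b_j|\le3\sum_{j\in S_1}\mathsf b_j-\sum_{j\in S_2}\mathsf b_j .
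\]
One of the two sets therefore has average bias at least $c_0\psi(\ell)/8$ in absolute value.

For the converse, apply Lemma~\ref{lem:poly} to each asset separately, with $\ell=\log(eB)$ and observations $-X_{ij}X_{ij}'$. These have mean $\theta_j$, and variance at most $45$ by \eqref{eq:var} with $W=3$. The absolute bias is at most $C\{n\log^3(eB)\}^{-1/4}$. The mean squared error is at most $CBn^{-1/2}$, which gives \eqref{eq:mse} once $B\ge C$. \qed

\begin{thebibliography}{99}

\bibitem[Ardia et~al.(2024)]{AGK}
Ardia, D., E. Guidotti, and T. A. Kroencke (2024). Efficient estimation of bid--ask spreads from open, high, low, and close prices. \emph{Journal of Financial Economics} 161, 103916.

\bibitem[Bernstein(1914)]{Bernstein}
Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polyn\^omes de degr\'es donn\'es. \emph{Acta Mathematica} 37, 1--57.

\bibitem[Bhatia(1997)]{Bhatia}
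Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

\bibitem[Cai and Low(2011)]{CaiLow}
Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.

\bibitem[Chen(1995)]{Chen}
Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics} 23, 221--233.

\bibitem[Chen et~al.(2019)]{CLSY}
Chen, X., O. Linton, S. Schneeberger, and Y. Yi (2019). Semiparametric estimation of the bid--ask spread in extended Roll models. \emph{Journal of Econometrics} 208, 160--178.

\bibitem[Collier et~al.(2020)]{CCT}
Collier, O., L. Comminges, and A. B. Tsybakov (2020). On estimation of nonsmooth functionals of sparse normal means. \emph{Bernoulli} 26, 1989--2020.

\bibitem[DeMiguel et~al.(2015)]{DMN}
DeMiguel, V., A. Mart\'in-Utrera, and F. J. Nogales (2015). Parameter uncertainty in multiperiod portfolio optimization with transaction costs. \emph{Journal of Financial and Quantitative Analysis} 50, 1443--1471.

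\bibitem[Derumigny and Schmidt-Hieber(2023)]{DSH}
Derumigny, A. and J. Schmidt-Hieber (2023). On lower bounds for the bias-variance trade-off. \emph{Annals of Statistics} 51, 1510--1533.

\bibitem[Doss and Sethuraman(1989)]{DS}
Doss, H. and J. Sethuraman (1989). The price of bias reduction when there is no unbiased estimate. \emph{Annals of Statistics} 17, 440--442.

\bibitem[Fan et~al.(2024)]{FMYY}
Fan, Q., M. C. Medeiros, H. Yang, and S. Yang (2024). Cost-aware portfolios in a large universe of assets. arXiv:2412.11575.

\bibitem[Harris(1990)]{Harris}
Harris, L. (1990). Statistical properties of the Roll serial covariance bid/ask spread estimator. \emph{Journal of Finance} 45, 579--590.

\bibitem[Hasbrouck(2009)]{Hasbrouck}
Hasbrouck, J. (2009). Trading costs and returns for U.S. equities: Estimating effective costs from daily data. \emph{Journal of Finance} 64, 1445--1477.

\bibitem[Hautsch and Voigt(2019)]{HV}
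Hautsch, N. and S. Voigt (2019). Large-scale portfolio allocation under transaction costs and model uncertainty. \emph{Journal of Econometrics} 212, 221--240.

\bibitem[Jahan-Parvar and Zikes(2023)]{JZ}
Jahan-Parvar, M. R. and F. Zikes (2023). When do low-frequency measures really measure effective spreads? Evidence from equity and foreign exchange markets. \emph{Review of Financial Studies} 36, 4190--4232.

\bibitem[Jiao et~al.(2015)]{JVHW}
Jiao, J., K. Venkat, Y. Han, and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory} 61, 2835--2885.

\bibitem[Lepski et~al.(1999)]{LNS}
Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

\bibitem[Moazeni et~al.(2010)]{MCL}
Moazeni, S., T. F. Coleman, and Y. Li (2010). Optimal portfolio execution strategies and sensitivity to price impact parameters. \emph{SIAM Journal on Optimization} 20, 1620--1654.

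\bibitem[Novy-Marx and Velikov(2016)]{NMV}
Novy-Marx, R. and M. Velikov (2016). A taxonomy of anomalies and their trading costs. \emph{Review of Financial Studies} 29, 104--147.

\bibitem[Rao(1970)]{Rao}
Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{Journal of the American Statistical Association} 65, 161--172.

\bibitem[Rivlin(1990)]{Rivlin}
Rivlin, T. J. (1990). \emph{Chebyshev Polynomials} (2nd ed.). Wiley.

\bibitem[Roll(1984)]{Roll}
Roll, R. (1984). A simple implicit measure of the effective bid-ask spread in an efficient market. \emph{Journal of Finance} 39, 1127--1139.

\bibitem[Wu and Yang(2016)]{WY}
Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 3702--3720.

\end{thebibliography}
\end{document}
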